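# THE EQUIVALENCE OF EXISTENCE AND DUALITY FOR CLASSES OF NONCONVEX IMPLICIT VECTOR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study implicit vector variational problems built from a function with compact sublevel sets and a convex cone of bounded continuous perturbations which contains the constants and separates points. Neither the domain nor the functions need be convex. Consider all such problems with $k$ criteria, $r$ moving constraints satisfying a Slater condition, and $d$ real parameters determined by the solution. We prove that they all have a primal–dual solution for every reference point if and only if no problem in the class with $k+r+d$ criteria, and without constraints or parameters, has a duality gap. If every minimizer is the unique minimizer for some perturbation, this holds exactly when all sets of minimizers are acyclic up to degree $k+r+d-2$. Sharp existence results follow for self-consistent ground states and for nonconvex problems on balls and Stiefel manifolds.

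## 1. INTRODUCTION

An implicit variational problem asks for a point which is optimal for a problem that the point itself determines. Its existence theory goes back to Mosco [17] and its duality theory to Dolcetta and Matzeu [8]. Ansari, Yang and Yao [3] took up both questions for vector-valued bifunctions. They obtained existence from a KKM argument under diagonal convexity, and duality from a subdifferential calculus under convexity.

Without convexity the two subjects have developed separately. Duality survives under Fan's convexlike condition [10]. It also survives in many problems which are not convexlike, as long as few functions are involved: the S-lemma [18] and the trust-region problem with few linear constraints [13] are examples. Topological sufficient conditions were given by Ricceri [19] and by Chandrasekaran, Duff, Rodriguez and Shu [6], who derive duality from a continuous selection of optimizers of the Lagrangian. Existence theorems typically assume acyclic optimal sets [7, 9] or a generalized convexity with continuity built into it [11, 15]. Joó [14] showed that Fan's condition alone does not produce Nash equilibria.

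We show that existence and duality are the same property of a class of problems, provided that its perturbations form a point-separating convex cone. Under the compactness and continuity assumptions of Section 2, each such class has a *duality number* $\delta$, the largest number of criteria for which it has no duality gap. Theorem 4.1 states that all problems in the class with $k$ criteria, $r$ moving constraints satisfying a Slater condition, and $d$ implicit parameters have primal–dual solutions for every reference point exactly when
$$k+r+d\le\delta .$$
Thus criteria, constraints and implicit parameters can be traded one for one. In particular, duality for $m$ criteria is equivalent to existence for scalar problems that depend on the solution through $m-1$ parameters in an arbitrary continuous way. The case of interest is that of finite $\delta$, where the class is not convexlike.

In Section 5 we identify $\delta$ topologically. If every minimizer can be exposed, $\delta-1$ is the first degree in which some set of minimizers has non-zero reduced cohomology. For continuous data on a compact Euclidean neighborhood retract, $\delta-1$ is the largest number of parameters on which approximate minimizers can always be made to depend continuously. These are converses, for classes of problems, to sufficient conditions of the kind used in [6, 7]. Section 6 contains examples. To our knowledge, the implications from duality for a fixed finite number of functions to existence, acyclicity and continuous approximate minimizers are new.

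## 2. PRELIMINARIES

We write $\Delta_k=\{\xi\in\mathbb R^k_+:\sum\xi_i=1\}$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors, including strict ones, are meant in every coordinate. The convex hull of $A$ is $co(A)$, and $\|\cdot\|$ is the supremum norm.

A triple $(K,f,\mathcal U)$ is called *admissible* if

(a) $K$ is a non-empty Hausdorff space and $f:K\to\mathbb R$ has compact sublevel sets;

(b) $\mathcal U$ is a convex cone of bounded continuous real functions on $K$ which contains all constants and separates the points of $K$.

**Unless stated otherwise, all triples are admissible.** For $u\in\mathcal U$, or for any bounded continuous $u$, let $M(u)$ be the set of minimizers of $f+u$ on $K$.

Let $k\ge1$ and $r,d\ge0$. A *problem of type* $(k,r,d)$ consists of a non-empty compact convex set $D\subset\mathbb R^d$, a continuous *feedback* $w:K\to D$, and norm continuous maps $u_1,\dots,u_k,c_1,\dots,c_r:D\to\mathcal U$. We write $u_i(t,y)$ for $u_i(t)(y)$, likewise $c_j(t,y)$, and put $F_i(t,y)=f(y)+u_i(t,y)$. If $r\geq 1$, we require the following weak form of Slater's condition:
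$$\text{for all } t\in D \text{ and } \nu\in\Delta_r \text{ there is } y\in K \text{ with } \nu\cdot c(t,y)<0. \tag{1}$$
The implicit vector variational problem is:

(P) Find $\bar x\in K$ such that, for $t=w(\bar x)$, we have $c(t,\bar x)\le0$, and no $y\in K$ satisfies both $c(t,y)\le 0$ and $F(t,y)<F(t,\bar x)$.

For $r=0$ this is the problem of [3] with $Y=\mathbb R^k$, $C=\mathbb R^k_+$, $\varphi(x,y)=f(y)\mathbf 1$ and $g(x,y)=u(w(x),y)$. For $r\ge1$ it is a quasi-variational problem. For $d=0$ it is an ordinary vector optimization problem.

We use the Lagrangian dual with weights (compare [12]). A vector $v\in\mathbb R^k$ is *dual feasible at* $t$ if there are $\xi\in\Delta_k$ and $\nu\in\mathbb R^r_+$ such that
$$\xi\cdot v\le \xi\cdot F(t,y)+\nu\cdot c(t,y),\quad\text{for all }y\in K. \tag{2}$$
A pair $(\bar x,v)$ is a *primal–dual solution* if, for $t=w(\bar x)$, the vector $v$ is dual feasible at $t$, $c(t,\bar x)\le0$ and $F(t,\bar x)\le v$. By (2), $\bar x$ then solves (P), and $v$ is weakly maximal among the dual feasible vectors at $t$.

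A problem is *fully solvable* if for every reference point $a\in\mathbb R^k$ it has a primal–dual solution with $v\in a+\mathbb R\mathbf 1$.

There are two extreme cases. For type $(1,0,d)$, full solvability just means that some $\bar x$ minimizes $F_1(w(\bar x),\cdot)$. Full solvability of all problems of type $(m,0,0)$ is the absence of a duality gap:
$$\min_{y\in K}\max_{1\le i\le m}\,(f+u_i)(y)=\max_{\xi\in\Delta_m}\min_{y\in K}\,(f+\xi\cdot u)(y),\quad\text{for all }u\in\mathcal U^m. \tag{$D_m$}$$
Clearly $(D_1)$ holds, and $(D_{m+1})$ implies $(D_m)$. The *duality number* of the triple is
$$\delta=\sup\{m:(D_m)\text{ holds}\}\in\{1,2,\dots,\infty\}.$$

**Remark 2.1.** The use of one weight $\xi$ for all terms in (2) is essential. The dual problem in [3] asks for an operator $l$ such that $l$ and $-l$ are weak subgradients at $x$ of $\varphi(x,\cdot)$ and $g(x,\cdot)$, respectively. Its remaining inequality follows from the definition of the conjugate. Suppose that these maps are continuous and convex, and that the dual cone contains linearly independent $\xi,\eta$. Then at every $x$ one can choose $l$ with $\xi\circ l\in\partial(\xi\circ\varphi(x,\cdot))(x)$ and $-\eta\circ l\in\partial(\eta\circ g(x,\cdot))(x)$. So in this case that dual does not distinguish solutions from other points.

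For $G\in\mathcal U^N$ and $\lambda\in\mathbb R^N$, put
$$S_G(\lambda)=G\big(M(\lambda\cdot G)\big)\subset\mathbb R^N .$$
The following condition will connect existence with duality.

$(L_m)$ For all $N$, $G\in\mathcal U^N$ and $\lambda\in(0,\infty)^N$: if $\dim co(S_G(\lambda))\le m-1$, then $S_G(\lambda)$ is convex.

**Lemma 2.1.** If $u$ is continuous and $\|u\|\le R$, then $M(u)$ is a non-empty compact subset of $K_R=\{f\le\min f+2R\}$. If $u_\alpha\to u$ uniformly and $x_\alpha\in M(u_\alpha)$, then a subnet of $(x_\alpha)$ converges to a point of $M(u)$. In particular, $S_G$ is upper semicontinuous with non-empty compact values.

*Proof.* The function $f$ is lower semicontinuous and attains its minimum. Outside the compact set $K_R$ we have $f+u>\min f+R\ge\inf(f+u)$, which gives the first assertion. For the second, take a convergent subnet in $K_{R+1}$ and pass to the lower limit in $(f+u_\alpha)(x_\alpha)\le(f+u_\alpha)(y)$. Hence $S_G$ has a closed graph, and its range is bounded. □

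**Lemma 2.2.** [5] Let $T$ be a compact metric space and $S$ an upper semicontinuous map from $T$ to the non-empty compact convex subsets of $\mathbb R^N$. For each $\eta>0$ there is a continuous $\sigma:T\to\mathbb R^N$ such that, for every $t$, there are $t'$ within distance $\eta$ of $t$ and $z\in S(t')$ with $|\sigma(t)-z|<\eta$.

Let $\tilde H^j(\cdot\,;\Lambda)$ denote reduced Čech cohomology with coefficients in an abelian group $\Lambda$. We use its continuity property and the Vietoris–Begle theorem.

**Lemma 2.3.** [20, Theorem 6.9.15] Let $p:\Gamma\to B$ be a continuous surjection of compact Hausdorff spaces. If $\tilde H^j(p^{-1}(b);\Lambda)=0$ for all $b\in B$ and $j\le n$, then $p$ induces isomorphisms on $\tilde H^j(\cdot\,;\Lambda)$ for $j\le n$.

## 3. EXISTENCE RESULTS

We first show that a family with $m-1$ parameters can be moved off the set where $co(S_G)$ has dimension $m$ or more. The underlying estimate for singular sets is due to Anderson and Klee [2]. We prove it by Minty's parametrization, as in [1].

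**Lemma 3.1.** Let $G\in\mathcal U^N$, and let $\Sigma\subset\mathbb R^N$ be a finite union of simplices of dimension at most $m-1$. Then for almost every $b\in\mathbb R^N$,
$$\dim co(S_G(\lambda+b))\le m-1,\quad\text{for all }\lambda\in\Sigma .$$

*Proof.* We may assume that $N\ge m$. Let $E$ be the set of all $\lambda$ with $\dim co(S_G(\lambda))\ge m$. We must show that $E-\Sigma$ is a null set.

Adding the inequalities that define two minimizers, and taking convex combinations, we get
$$(\lambda-\lambda')\cdot(z-z')\le0,\quad\text{for } z\in co(S_G(\lambda)),\ z'\in co(S_G(\lambda')).$$
Hence $|\lambda-\lambda'|\le|(\lambda-z)-(\lambda'-z')|$. So $J(\lambda-z)=\lambda$ defines a Lipschitz map $J$ on a subset $Z$ of $\mathbb R^N$.

If $\lambda\in E$, the projection of the convex set $\lambda-co(S_G(\lambda))$ onto some $m$ coordinates has an interior point. This convex set therefore meets one of the countably many affine subspaces $L$ obtained by giving rational values to $m$ coordinates. Thus $E\subset\bigcup_LJ(L\cap Z)$. Each set $J(L\cap Z)-\Sigma$ is a finite union of Lipschitz images of subsets of $\mathbb R^{N-m}\times\mathbb R^{m-1}$, and so it is null in $\mathbb R^N$. □

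**Lemma 3.2.** Assume $(L_m)$. Let $T$ be a compact metric space of covering dimension at most $m-1$, $u:T\to\mathcal U$ a continuous map, $H\in\mathcal U^n$ and $\varepsilon>0$. Then there is a continuous $\sigma:T\to\mathbb R^n$ such that for each $t\in T$ there are $u'\in\mathcal U$ and $y\in M(u')$ with
$$\|u'-u(t)\|<\varepsilon\quad\text{and}\quad|\sigma(t)-H(y)|<\varepsilon .$$

*Proof.* Cover $T$ by non-empty open sets $O_1,\dots,O_p$ so that $u$ varies by less than $\varepsilon/4$ on each of them and no point lies in more than $m$ of them. Choose $t_a\in O_a$ and a subordinate partition of unity $(\beta_a)$. Put
$$G=(u(t_1),\dots,u(t_p),H),\qquad \lambda^0(t)=(\beta_1(t),\dots,\beta_p(t),0)\in\mathbb R^{p+n}.$$
Then $\|\lambda^0(t)\cdot G-u(t)\|<\varepsilon/4$, and $\lambda^0(T)$ lies in a finite union of simplices of dimension at most $m-1$.

Choose $b\in(0,\infty)^{p+n}$ as in Lemma 3.1 with $\|b\cdot G\|<\varepsilon/4$, and let $\lambda(t)=\lambda^0(t)+b$. By $(L_m)$, every set $S_G(\lambda(t))$ is convex.

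Apply Lemma 2.2 to $t\mapsto S_G(\lambda(t))$, with $\eta<\varepsilon$ so small that $\|u(t)-u(t')\|<\varepsilon/2$ whenever $t'$ is within $\eta$ of $t$. The last $n$ coordinates of the resulting map have the required property, with $u'=\lambda(t')\cdot G$. □

We state the existence theorems for systems, so that they also apply to games. In the next two theorems $I$ is a finite set, each triple $(K_i,f_i,\mathcal U_i)$, $i\in I$, satisfies $(L_{m_i})$, and $\mathbf K=\prod_iK_i$. The sets of minimizers for the $i$-th triple are denoted by $M_i(u)$.

**Theorem 3.1.** For each $i\in I$, let $T_i$ be a non-empty compact convex set of dimension at most $m_i-1$ in a Euclidean space, and let $u_i:T_i\to\mathcal U_i$ be continuous. Put $T=\prod_iT_i$, and let $W:T\times\mathbf K\to T$ be continuous. Then there is $(t,x)\in T\times\mathbf K$ such that
$$t=W(t,x)\quad\text{and}\quad x_i\in M_i(u_i(t_i)),\quad\text{for all } i\in I.$$

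*Proof.* Let $R=1+\max_{i,t_i}\|u_i(t_i)\|$ and $\mathbf K^0=\prod_i(K_i)_R$, and fix $\varepsilon\in(0,1)$. Each $\mathcal U_i$ separates points. By the Stone–Weierstrass theorem there are finite tuples $H_i$ from $\mathcal U_i$ and a polynomial map $q$ such that, with $H(x)=(H_i(x_i))_i$,
$$|W(t,x)-q(t,H(x))|<\varepsilon\quad\text{on }T\times\mathbf K^0 .$$
Choose $\eta\in(0,\varepsilon)$ so that $|q(t,z)-q(t,H(x))|<\varepsilon$ whenever $(t,x)\in T\times\mathbf K^0$ and $|z_i-H_i(x_i)|<\eta$ for all $i$.

Let $\sigma_i$ be given by Lemma 3.2 for $u_i$, $H_i$ and $\eta$, and let $\pi_T$ be the metric projection onto $T$. By Brouwer's theorem, the map
$$t\mapsto\pi_T\,q\big(t,(\sigma_i(t_i))_i\big)$$
has a fixed point $t$. There are $u_i'\in\mathcal U_i$ and $x_i\in M_i(u_i')$ with $\|u_i'-u_i(t_i)\|<\eta$ and $|\sigma_i(t_i)-H_i(x_i)|<\eta$. Then $x\in\mathbf K^0$ by Lemma 2.1. Since $\pi_T$ is nonexpansive and fixes $W(t,x)$, we have $|t-W(t,x)|<2\varepsilon$.

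Now let $\varepsilon\to0$. By Lemma 2.1, a subnet of the pairs $(t,x)$ converges to a pair with the required properties. □

**Theorem 3.2.** For each $i\in I$, consider a problem of type $(k_i,r_i,d_i)$ for the $i$-th triple, whose feedback is allowed to be a continuous map $w_i:\mathbf K\to D_i$. Assume that $k_i+r_i+d_i\le m_i$, and let $a_i\in\mathbb R^{k_i}$. Then there are $\bar x\in\mathbf K$ and $v_i\in a_i+\mathbb R\mathbf 1$ such that each $(\bar x_i,v_i)$ is a primal–dual solution of the $i$-th problem at the parameter $w_i(\bar x)$.

*Proof.* We make the same construction for each problem and omit its index. Since $\mathcal U$ contains the constants, we may assume that $a=0$. Let $b$ bound all the norms $\|u_1(t)\|,\dots,\|u_k(t)\|$.

If $r\ge1$, then (1) and the compactness of $D\times\Delta_r$ give a finite set $A\subset K$ and $\kappa>0$ such that
$$\min_{y\in A}\nu\cdot c(t,y)\le-\kappa\sum_j\nu_j,\quad\text{for all } t\in D,\ \nu\in\mathbb R^r_+ .$$
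Fix $R>(\max_Af-\min_Kf+2b)/\kappa$. If $r=0$, all terms containing $\nu$ or $c$ are omitted below.

The set $D\times\Delta_k\times[0,R]^r$ has dimension at most $d+(k-1)+r\le m-1$. To its point $(t,\xi,\nu)$ we assign the perturbation $\xi\cdot u(t)+\nu\cdot c(t)\in\mathcal U$. As the corresponding component of $W$ we take
$$\Big(w(\mathbf x),\ \pi_{\Delta_k}\big(\xi+u(t,x)\big),\ \pi_{[0,R]^r}\big(\nu+c(t,x)\big)\Big),$$
where $x$ is the coordinate of $\mathbf x\in\mathbf K$ belonging to this problem.

Apply Theorem 3.1 to all the problems at once. For each of them we obtain $(t,\xi,\nu)$ and $\bar x$ such that:

- $t$ is the value of the feedback;
- $\bar x$ minimizes $\xi\cdot F(t,\cdot)+\nu\cdot c(t,\cdot)$;
- $\xi$ maximizes $\xi'\cdot u(t,\bar x)$ over $\xi'\in\Delta_k$;
- $\nu$ maximizes $\nu'\cdot c(t,\bar x)$ over $\nu'\in[0,R]^r$.

In particular $\nu\cdot c(t,\bar x)\ge0$, so that
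$$\min_Kf-b\le\xi\cdot F(t,\bar x)+\nu\cdot c(t,\bar x)\le\max_Af+b-\kappa\sum_j\nu_j .$$
Hence every $\nu_j<R$. The maximality of $\nu$ now gives $c(t,\bar x)\le0$ and $\nu\cdot c(t,\bar x)=0$. Let $s$ be the largest coordinate of $F(t,\bar x)$. The maximality of $\xi$ gives $s=\xi\cdot F(t,\bar x)$. Therefore $v=s\mathbf 1$ satisfies (2) and $F(t,\bar x)\le v$. □

## 4. EQUIVALENCE OF EXISTENCE AND DUALITY

We can now prove the main result.

**Theorem 4.1.** Let $(K,f,\mathcal U)$ be admissible, let $k\ge1$ and $r,d\ge0$, and put $m=k+r+d$. The following statements are equivalent.

(i) Every problem of type $(k,r,d)$ is fully solvable.

(ii) Condition $(L_m)$ holds.

(iii) Condition $(D_m)$ holds, that is, $k+r+d\le\delta$.

*Proof.* Theorem 3.2 shows that (ii) implies (i). Statement (iii) is statement (i) for the type $(m,0,0)$. It is therefore enough to prove that (i) implies (ii) for an arbitrary type.

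Let $G\in\mathcal U^N$, $\lambda\in(0,\infty)^N$ and $S=S_G(\lambda)$. Let $V$ be the linear space parallel to the affine hull of $S$, and suppose that $\dim V\le m-1$. Since $S$ is compact, it suffices to show that every point $z$ in the relative interior of $co(S)$ belongs to $S$.

Put $g=G-z\in\mathcal U^N$ and $\alpha=\min_K(f+\lambda\cdot g)$. There are finitely many points of $M(\lambda\cdot G)$ whose $g$-values have a convex combination equal to $0$. Averaging over these points gives
$$\min_K\big(f+(\lambda+\zeta)\cdot g\big)\le\alpha,\quad\text{for all }\zeta\in\mathbb R^N. \tag{3}$$

Choose $J\subset\{1,\dots,N\}$ so that the coordinate projection $V\to\mathbb R^J$ is an isomorphism. Split $J$ into disjoint sets $J_1,J_2,J_3$ with at most $k-1$, $r$ and $d$ elements, respectively. We construct a problem whose criteria control the coordinates in $J_1$, whose constraints control those in $J_2$, and whose feedback controls those in $J_3$.

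Let $\varepsilon=\min_j\lambda_j$. Let $e^1,\dots,e^k\in\mathbb R^N$ consist of $\varepsilon$ times the unit vectors with indices in $J_1$, the negative of the sum of these vectors, and zeros if needed. Let $D=[-\varepsilon,\varepsilon]^{J_3}$, and let $w_j(x)$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $g_j(x)$. Define
$$F_i(t,\cdot)=f+\sum_{j\notin J_2}\lambda_jg_j+e^i\cdot g+\sum_{j\in J_3}t_jg_j .$$
Every $g_j$ has a non-negative total coefficient, so $F_i(t,\cdot)\in f+\mathcal U$. As constraints we take the functions $g_j$, $j\in J_2$, and $r-|J_2|$ copies of the constant $-1$. The projection of $co(S)-z$ onto $\mathbb R^J$ is a neighborhood of $0$, and so (1) holds.

By (i), there is a primal–dual solution $(\bar x,s\mathbf 1)$, with $t=w(\bar x)$ and multipliers $\xi,\nu$. For $\ell=\xi\cdot F(t,\cdot)+\nu\cdot c(t,\cdot)$ we have
$$s\le\min_K\ell\le\ell(\bar x)\le\xi\cdot F(t,\bar x)\le\max_iF_i(t,\bar x)\le s .$$
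So equality holds throughout. In particular, $\bar x$ minimizes $\ell$, each product $\nu_jc_j(t,\bar x)$ is zero, and the constant constraints have zero multipliers.

Hence $\ell=f+(\lambda+\zeta)\cdot g$, where $\zeta$ equals $\sum_i\xi_ie^i$ on $J_1$, $\nu-\lambda$ on $J_2$, $t$ on $J_3$, and $0$ elsewhere. The equalities above give
$$\zeta\cdot g(\bar x)=\max_i\,e^i\cdot g(\bar x)+\sum_{j\in J_2}\lambda_j\big(-g_j(\bar x)\big)+\sum_{j\in J_3}w_j(\bar x)g_j(\bar x). \tag{4}$$
The three terms on the right are non-negative. They vanish only if $g(\bar x)$ vanishes on $J_1$, $J_2$ and $J_3$, respectively. By (3),
$$\alpha\ge\ell(\bar x)=(f+\lambda\cdot g)(\bar x)+\zeta\cdot g(\bar x)\ge\alpha+\zeta\cdot g(\bar x).$$
Thus $\bar x\in M(\lambda\cdot G)$ and $\zeta\cdot g(\bar x)=0$. The first fact gives $g(\bar x)\in V$. The second, with (4), shows that $g(\bar x)$ vanishes on $J$. Therefore $g(\bar x)=0$, that is, $z=G(\bar x)\in S$. □

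**Remark 4.1.** The implication from (iii) to (ii) is related to the fact that a compact set with convex projections contains the low-dimensional faces of its convex hull; see [4].

**Remark 4.2.** Separation of points cannot be omitted. Let $K=[-2,-1]\cup[1,2]$, $f=0$ and $p(y)=y-\operatorname{sign}y$, and let $\mathcal U$ be the linear span of $p$ and $1$. Since $p(K)=[-1,1]$, $(D_m)$ holds for every $m$. But no $\bar x$ minimizes $y\mapsto(\operatorname{sign}\bar x)\,p(y)$.

If no reference point is prescribed, the number of criteria plays no role, and we can use the ordered spaces of [3]. Let $Y$ be a Banach space, $C\ne Y$ a closed convex cone and $e\in\operatorname{int}C$. Put
$$B=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\}.$$
This set is convex, bounded and weak* compact. In the next result only one scalarization has to belong to $\mathcal U$, and it may change with the parameter.

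**Corollary 4.1.** For an admissible triple, the following statement holds if and only if $d<\delta$.

Let $D\subset\mathbb R^d$ be non-empty, compact and convex, and let $w:K\to D$ be continuous. Let $\gamma$ be a norm continuous map from $D$ to the bounded continuous functions $K\to Y$. Suppose that for each $t\in D$ there is $\xi\in B$ with $\xi\circ\gamma(t)\in\mathcal U$. Then, with $g(x,y)=\gamma(w(x))(y)$, there is $\bar x\in K$ such that
$$f(\bar x)e+g(\bar x,\bar x)-f(y)e-g(\bar x,y)\notin\operatorname{int}C,\quad\text{for all }y\in K .$$

*Proof.* Taking $\gamma(t)=u(t)e$ gives all problems of type $(1,0,d)$. So $d<\delta$ is necessary, by Theorem 4.1.

Let $d<\delta$ and $\varepsilon>0$. Choose a finite partition of unity $(\beta_a)$ on $D$ and points $t_a$ such that $\|\gamma(t)-\gamma(t_a)\|<\varepsilon$ whenever $\beta_a(t)>0$. Choose $\xi_a\in B$ with $\xi_a\circ\gamma(t_a)\in\mathcal U$, and put
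$$u_\varepsilon(t)=\sum_a\beta_a(t)\,\xi_a\circ\gamma(t_a),\qquad\xi_\varepsilon(t)=\sum_a\beta_a(t)\xi_a .$$
Then $\|u_\varepsilon(t)-\xi_\varepsilon(t)\circ\gamma(t)\|\le\varepsilon\sup_B\|\xi\|$.

Theorem 4.1 gives $x_\varepsilon\in M(u_\varepsilon(w(x_\varepsilon)))$, and these points lie in one compact set by Lemma 2.1. Along a subnet with $\varepsilon\to0$, we have $x_\varepsilon\to\bar x$ and $\xi_\varepsilon(w(x_\varepsilon))\to\xi\in B$ in the weak* topology. Also $g(x_\varepsilon,x_\varepsilon)\to g(\bar x,\bar x)$ and $g(x_\varepsilon,y)\to g(\bar x,y)$ in norm. By lower semicontinuity, $\bar x$ minimizes $f+\xi\circ g(\bar x,\cdot)$. Since $\xi>0$ on $\operatorname{int}C$, the conclusion follows. □

Theorems 3.2 and 4.1 also give the following result.

**Corollary 4.2.** Consider a game with finitely many players. Player $i$ has an admissible triple with duality number $\delta_i$ and faces a problem of type $(k_i,r_i,d_i)$, whose parameter depends continuously on the strategies of the other players. If $k_i+r_i+d_i\le\delta_i$ for all $i$, then there is a profile of pure strategies in which every strategy is feasible, weakly efficient against the others, and supported by multipliers as in (2).

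## 5. TOPOLOGICAL CHARACTERIZATIONS

We say that *minimizers can be exposed* if, whenever $u\in\mathcal U$ and $x\in M(u)$, there is $u'\in\mathcal U$ with $M(u')=\{x\}$.

**Theorem 5.1.** Let $(K,f,\mathcal U)$ be admissible and let $\Lambda$ be a non-zero abelian group. Put
$$j_0=\inf\{j\ge0:\tilde H^j(M(u);\Lambda)\ne0\text{ for some }u\in\mathcal U\},$$
where $\inf\emptyset=\infty$. Then $\delta\ge j_0+1$. If minimizers can be exposed, then $\delta=j_0+1$.

*Proof.* The inequality follows by an argument of Eilenberg–Montgomery type [9]. Let $d\le j_0$, and suppose that a problem of type $(1,0,d)$ has no solution. Then $D$ is not a point. After a homeomorphism we may assume that $D$ is the unit ball of $\mathbb R^n$, where $1\le n\le d$.

The set $\Gamma=\{(t,x):x\in M(u_1(t))\}$ is compact by Lemma 2.1. Let $p(t,x)=t$ and $\Gamma'=p^{-1}(\partial D)$. On $\Gamma$ we have $t\ne w(x)$. Following the ray from $w(x)$ through $t$ until it leaves $D$ defines a continuous map $\Gamma\to\partial D$ which equals $p$ on $\Gamma'$.

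By Lemma 2.3, $\tilde H^{n-1}(\Gamma;\Lambda)=0$, while $p|_{\Gamma'}$ induces an injective map on $\tilde H^{n-1}(\partial D;\Lambda)=\Lambda$. This is impossible, since $p|_{\Gamma'}$ extends to a map $\Gamma\to\partial D$. Theorem 4.1 now gives $\delta\ge d+1$.

For the converse, assume that minimizers can be exposed and that $(D_m)$ holds with $m\ge2$. Let $u_0\in\mathcal U$ and $A=M(u_0)$. We show that $\tilde H^j(A;\Lambda)=0$ for $j\le m-2$.

*Step 1: restriction to $A$.* Let $\mathcal U_A$ consist of the restrictions to $A$ of the functions in $\mathcal U+\mathbb Ru_0$. The triple $(A,0,\mathcal U_A)$ is admissible. We claim that it satisfies $(D_m)$.

Let $p_1,\dots,p_m\in\mathcal U+\mathbb Ru_0$, and put $\alpha=\min_K(f+u_0)$ and $\beta=\max_{\xi\in\Delta_m}\min_A\xi\cdot p$. For small $\varepsilon>0$ we have $u_0+\varepsilon p_i\in\mathcal U$. Also $\min_K(f+u_0+\varepsilon\,\xi\cdot p)\le\alpha+\varepsilon\beta$ for every $\xi\in\Delta_m$. By $(D_m)$ there is $x_\varepsilon\in K$ with
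$$(f+u_0)(x_\varepsilon)+\varepsilon\max_ip_i(x_\varepsilon)\le\alpha+\varepsilon\beta .$$
Thus $\max_ip_i(x_\varepsilon)\le\beta$, and $(f+u_0)(x_\varepsilon)\to\alpha$ as $\varepsilon\to0$. A cluster point $x$ lies in $A$ and satisfies $\max_ip_i(x)\le\beta$. This proves the claim.

If $x\in A$ and $M(u')=\{x\}$, then $x$ is the only minimizer of $u'-u_0$ on $A$. We may therefore assume that $K=A$, that $f=0$, and that each $x\in K$ is the only minimizer of some $u_x\in\mathcal U$. By Theorem 4.1, $(L_m)$ holds.

*Step 2: passage to a nerve.* Since $\mathcal U$ separates points, $K$ is the inverse limit of the compact sets $H(K)$, where $H$ runs through the finite tuples from $\mathcal U$. By continuity of Čech cohomology, every class on $K$ is induced by some $H\in\mathcal U^n$ from the open $5\eta$-neighborhood $U$ of $H(K)$ in $\mathbb R^n$, for some $\eta>0$. It suffices to show that $H:K\to U$ induces zero on $\tilde H^j$ for $j\le m-2$.

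For $x\in K$, let $Z_x=\{y\in K:|H(y)-H(x)|\ge\eta\}$ and
$$O_x=\{x'\in K\setminus Z_x:\ u_x(x')<u_x(y)\text{ for all }y\in Z_x\}.$$
Since $Z_x$ is compact, $O_x$ is an open neighborhood of $x$. Take a finite subcover $(O_{x_a})$. Let $P$ be its nerve, and $\kappa:K\to P$ the map given by a subordinate partition of unity. In barycentric coordinates on $P$, put
$$\theta(t)=\sum_at_aH(x_a),\qquad u(t)=\sum_at_au_{x_a}.$$

Let $t\in P$, and let $x$ belong to all $O_{x_a}$ with $t_a>0$. Then $|\theta(t)-H(x)|<\eta$. In particular, $\theta$ maps $P$ into $U$, and $H$ is homotopic to $\theta\circ\kappa$ in $U$. If $y\in M(u(t))$, then $u_{x_a}(y)\le u_{x_a}(x)$ for some $a$ with $t_a>0$, and so $y\notin Z_{x_a}$. Therefore
$$|H(y)-\theta(t)|<3\eta . \tag{5}$$
By Lemma 2.1 and the compactness of $P$, there is $\varepsilon\in(0,\eta)$ such that (5) also holds whenever $t\in P$, $\|u'-u(t)\|<\varepsilon$ and $y\in M(u')$.

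*Step 3: contraction of a skeleton.* Let $Q$ be the $(m-2)$-skeleton of $P$, and let $T$ be the cone over $Q$. Then $T$ is contractible and has dimension at most $m-1$. Extend $u|_Q$ linearly along the rays of the cone, with value $0$ at the vertex.

Let $\sigma:T\to\mathbb R^n$ be given by Lemma 3.2 for $u$, $H$ and $\varepsilon$. Then $\sigma(T)\subset U$, and $|\sigma-\theta|<4\eta$ on $Q$ by (5). Since $\theta(t)$ is within $\eta$ of $H(K)$, the segment from $\theta(t)$ to $\sigma(t)$ lies in $U$ for every $t\in Q$. Hence $\theta|_Q$ is homotopic in $U$ to a constant.

For $j\le m-2$, the restriction $\tilde H^j(P;\Lambda)\to\tilde H^j(Q;\Lambda)$ is injective. So $\theta$, and therefore $H$, induces zero in these degrees. □

**Remark 5.1.** When minimizers can be exposed, $j_0$ does not depend on the coefficient group. For linear functions on polyhedral manifolds, a related connection between connectivity and skeleta of the convex hull is known from the theory of tight embeddings [16].

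**Theorem 5.2.** Let $(K,f,\mathcal U)$ be admissible, with $f$ continuous and $K$ a compact neighborhood retract in a Euclidean space. Then $m\le\delta$ if and only if the following holds. For every compact metric space $T$ of dimension at most $m-1$, every continuous $u:T\to\mathcal U$ and every $\varepsilon>0$, there is a continuous $s:T\to K$ with
$$(f+u(t))(s(t))\le\min_K(f+u(t))+\varepsilon,\quad\text{for all }t\in T .$$

*Proof.* Let $m\le\delta$, and let $\rho$ retract an open neighborhood of $K$ onto $K$. The functions $f+u(t)$ are equicontinuous. So there is $\eta>0$ such that, for $y\in K$ and $|z-y|<2\eta$, the point $\rho(z)$ is defined and the values of each $f+u(t)$ at $\rho(z)$ and $y$ differ by less than $\varepsilon/3$.

By the Stone–Weierstrass theorem, there are $H\in\mathcal U^n$ and a polynomial map $q$ with $|q(H(y))-y|<\eta$ on $K$. Apply Lemma 3.2 with an accuracy smaller than $\varepsilon/3$, and so small that the point $y$ associated with $t$ satisfies $|q(\sigma(t))-q(H(y))|<\eta$. This point minimizes $f+u(t)$ up to $2\varepsilon/3$. Hence $s=\rho\circ q\circ\sigma$ is as required.

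Conversely, consider a problem of type $(1,0,m-1)$, and take such a map $s$ on $T=D$. By Brouwer's theorem, $w\circ s$ has a fixed point $t$. Then $x=s(t)$ minimizes $F_1(w(x),\cdot)$ up to $\varepsilon$. A cluster point as $\varepsilon\to0$ solves the problem, and Theorem 4.1 gives $m\le\delta$. □

**Remark 5.2.** Exact continuous selections, as used in [6], need not exist even when $\delta=\infty$. An example is given by the affine functions on $K=[-1,1]$, with $f=0$ and $u(t,y)=ty$ for $t\in[-1,1]$.

## 6. APPLICATIONS

We compute $\delta$ for three nonconvex classes by Theorem 5.1 with $\Lambda=\mathbb Z$. For $d=0$ the values agree with known duality results for such problems; see [6, 13, 18] and the references there. Theorem 4.1 and Corollary 4.2 carry them over to implicit problems and games.

**Example 6.1 (self-consistent ground states).** Let $p\ge1$. Let $A$ be a self-adjoint operator, bounded below and with compact resolvent, on a Hilbert space of dimension greater than $p$. Let $K$ be the set of orthogonal projections of rank $p$ with range in the form domain of $A$, with the norm topology. Put $f(P)=\operatorname{tr}(AP)$ in the sense of forms. Let $\mathcal U$ consist of the functions $\operatorname{tr}(BP)$, with $B$ bounded and self-adjoint. The form is lower semicontinuous and its domain is compactly embedded, so the triple is admissible.

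Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $A+B$, with orthonormal eigenvectors $e_i$. We have
$$\operatorname{tr}((A+B)P)=\sum_i\mu_i\langle Pe_i,e_i\rangle,$$
where the numbers $\langle Pe_i,e_i\rangle$ lie in $[0,1]$ and have sum $p$. So $P$ is a minimizer exactly when it fixes the $e_i$ with $\mu_i<\mu_p$ and annihilates those with $\mu_i>\mu_p$. The minimizers therefore form a Grassmannian. A minimizer $P$ is exposed by replacing $B$ with $B-P$.

Real Grassmannians are connected, and complex ones are simply connected. A suitable $B$ of finite rank makes $\mu_p=\mu_{p+1}$ an eigenvalue of multiplicity exactly two. The minimizers then form a circle in the real case and a $2$-sphere in the complex case. Hence
$$\delta=2\ \text{ over }\mathbb R,\qquad\delta=3\ \text{ over }\mathbb C .$$
In particular, consider the problem of finding $\bar P\in K$ which minimizes $P\mapsto\operatorname{tr}\big((A+B(w(\bar P)))P\big)$. Over $\mathbb C$, it is solvable for every compact convex $D\subset\mathbb R^d$, every continuous $w:K\to D$ and every norm continuous family $B(t)$ if and only if $d\le2$. This is the threshold suggested by the von Neumann–Wigner non-crossing rule.

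**Example 6.2 (nonconvex quadratic costs).** Let $K$ be the unit ball of $\mathbb R^n$ and $f(y)=\langle Ay,y\rangle$, where $A$ is symmetric and its least eigenvalue $\mu<0$ has multiplicity $q$. Let $\mathcal U$ be the affine functions.

Write $f(y)+b\cdot y=\psi(y)+\mu|y|^2$. The convex function $\psi$ is affine along $E=\ker(A-\mu I)$ and strictly convex in the component orthogonal to $E$. Its minimizers on $K$ therefore form either one point of the unit sphere or a whole section of $K$ parallel to $E$.

So the minimizers of $f(y)+b\cdot y$ form a point or a $(q-1)$-sphere, and the latter occurs for $b=0$. A minimizer $x$ has norm one and is exposed by replacing $b$ with $b-x$. Hence $\delta=q$.

For instance, consider a game in which player $i$ minimizes $\langle A_ix_i,x_i\rangle+b_i\cdot x_i$ over a unit ball, with $A_i$ as above. It has a pure Nash equilibrium whenever each $b_i$ is a continuous function on $\mathbb R^{q_i-1}$ of $q_i-1$ continuous real aggregates of the other players' strategies. The number of players and the dimensions of the balls are arbitrary.

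**Example 6.3 (orthogonality constraints).** Let $K=\{X\in\mathbb R^{n\times p}:X^TX=I\}$, where $1\le p\le n$. Let $f=0$, and let $\mathcal U$ be the affine functions. Every point is exposed, because $K$ lies on a sphere.

By the singular value decomposition, the minimizers of $\operatorname{tr}(B^TX)$, for $B$ of rank $s$, form the manifold of orthonormal $(p-s)$-frames in $\mathbb R^{n-s}$. This manifold is $(n-p-1)$-connected, and it is an $(n-p)$-sphere for $s=p-1$. Hence $\delta=n-p+1$. All problems of type $(k,r,d)$ in this class are fully solvable if and only if $k+r+d\le n-p+1$.

## REFERENCES

1. G. Alberti; L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.* **230** (1999), 259–316.
2. R.D. Anderson; V.L. Klee, Convex functions and upper semi-continuous collections, *Duke Math. J.* **19** (1952), 349–357.
3. Q.H. Ansari; X.Q. Yang; J.C. Yao, Existence and duality of implicit vector variational problems, *Numer. Funct. Anal. Optimiz.* **22** (2001), 815–829.
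4. S. Barov; J. Cobb; J.J. Dijkstra, On closed sets with convex projections, *J. London Math. Soc.* (2) **65** (2002), 154–166.
5. A. Cellina, Approximation of set valued functions and fixed point theorems, *Ann. Mat. Pura Appl.* **82** (1969), 17–24.
6. V. Chandrasekaran; T. Duff; J.I. Rodriguez; K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112 (2025).
7. G. Debreu, A social equilibrium existence theorem, *Proc. Nat. Acad. Sci. U.S.A.* **38** (1952), 886–893.
8. I.C. Dolcetta; M. Matzeu, Duality for implicit variational problems and numerical applications, *Numer. Funct. Anal. Optimiz.* **2** (1980), 231–265.
9. S. Eilenberg; D. Montgomery, Fixed point theorems for multi-valued transformations, *Amer. J. Math.* **68** (1946), 214–222.
10. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
11. F. Forgó; I. Joó, Fixed point and equilibrium theorems in pseudoconvex and related spaces, *J. Global Optim.* **14** (1999), 27–54.
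12. J. Jahn, Duality in vector optimization, *Math. Programming* **25** (1983), 343–353.
13. V. Jeyakumar; G.Y. Li, Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization, *Math. Program.* **147** (2014), 171–206.
14. I. Joó, Answer to a problem of M. Horváth and A. Sövegjártó, *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **29** (1986), 203–207.
15. W.K. Kim; K.H. Lee, The existence of Nash equilibrium in $n$-person games with C-concavity, *Comput. Math. Appl.* **44** (2002), 1219–1228.
16. W. Kühnel, "*Tight Polyhedral Submanifolds and Tight Triangulations*", Lecture Notes in Mathematics **1612**, Springer-Verlag, Berlin, 1995.
17. U. Mosco, Implicit variational problems and quasi variational inequalities, in Lecture Notes in Mathematics **543**, Springer-Verlag, Berlin, 1976.
18. I. Pólik; T. Terlaky, A survey of the S-lemma, *SIAM Rev.* **49** (2007), 371–418.
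19. B. Ricceri, Minimax theorems in a fully non-convex setting, arXiv:1812.06826 (2018).
20. E.H. Spanier, "*Algebraic Topology*", McGraw-Hill, New York, 1966.
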